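# Sharp Convergence Rates for Kernel Mean Matching under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) corrects covariate shift by reweighting labeled source samples so that their kernel mean agrees with that of unlabeled target samples. It estimates the target mean response at the parametric rate when the regression function lies in the kernel's Hilbert space. Otherwise the known guarantees are much slower, and for Gaussian kernels they are only logarithmic. This paper determines whether these slow rates are due to the analysis, the method, or the problem. For smoothness $r<1/2$ and eigenvalue decay $j^{-1/\alpha}$, the worst-case error exponent of KMM is $r$ if the weights are capped at the bound on the density ratio, and $\min\{r(2-\alpha),1/2\}$ if the cap is doubled. The minimax exponent is $\min\{r/\alpha,1/2\}$, and we attain it with a variant of KMM that has no tuning parameters. For Gaussian kernels and Hölder regression functions, the worst-case rate of KMM is indeed logarithmic, while the variant attains the minimax polynomial rate up to a logarithmic factor.

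## 1 Introduction

Under covariate shift, labels are observed for instances from a source distribution, but the quantity of interest is an expectation under a different target distribution. KMM [1, 2] is one of the standard corrections. It finds bounded weights for the source samples by solving a quadratic program and requires no density estimation. Closely related balancing weights are used in causal inference, where root-$n$ guarantees are available if the regression function belongs to the reproducing kernel Hilbert space (RKHS) [3, 4, 5].

Membership in the RKHS is a strong requirement. For a Gaussian kernel, it excludes every function that is not analytic. The reference analysis of KMM without this requirement is due to Yu and Szepesvári [6]. They obtain the rate $n^{-r}$ for regression functions of smoothness $r<1/2$ relative to the kernel, and a logarithmic rate for infinitely smooth kernels. Li, Lam and Prusty [7] later stated the faster rate $n^{-2r/(2r+1)}$ for a combination of KMM and kernel regression. To our knowledge, it has remained open whether the rates in [6] are sharp for KMM, and what the best rate for any method is.

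This paper answers both questions up to logarithmic factors (see Table 1). Specifically, we make four contributions.

- We determine the worst-case rate of KMM. The bound in [6] is tight when the weights are capped at the bound on the density ratio. Doubling the cap improves the exponent by a factor that approaches two for fast eigenvalue decay.
- We determine the minimax rate. If nothing is assumed about the eigenvalues, no estimator improves on the exponent in [6]. If they decay faster, KMM can be polynomially suboptimal.
- We give a method that attains the minimax rate by discarding the eigenvalues of the Gram matrix and keeping only their order. It needs no knowledge of the smoothness, the eigenvalue decay, or the bound on the density ratio.
- For Gaussian kernels, we show that KMM can converge logarithmically even without any shift. With the same kernel, the new method converges polynomially for every pair of distributions with bounded density ratio.

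**Table 1.** Worst-case absolute error. Polynomial entries are sharp up to powers of $\log n$, and logarithmic entries up to powers of $\log\log n$. The density ratio is at most $B$, and $\Lambda$ is the cap on the weights.

| Method | Smoothness $r$, decay $j^{-1/\alpha}$ | Gaussian kernel, $s$-Hölder on $[0,1]^d$ |
|---|---|---|
| KMM, $\Lambda=B$ | $n^{-r}$ | $(\log n)^{-s}$ |
| KMM, $\Lambda\ge 2B$ | $n^{-\min\{r(2-\alpha),\,1/2\}}$ | $(\log n)^{-s}$ |
| Algorithm 2, and minimax rate | $n^{-\min\{r/\alpha,\,1/2\}}$ | $n^{-\min\{s/d,\,1/2\}}$ |

*Notations:* We write $\mu g=\int g\,d\mu$ and $g_+=\max\{g,0\}$. Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean norm. The positive constants $C$ and $c$ may change between lines. They depend only on the fixed parameters $B,\Lambda,r,\alpha,s,d,\omega$.

## 2 Preliminaries and conventional analysis of kernel mean matching

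We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim P$ and $|Y_i|\le1$. Independently, we observe $n$ i.i.d. instances $X_i'\sim Q$. The empirical distributions of the two sets of instances are $P_n$ and $Q_n$. The density ratio $\beta=dQ/dP$ is at most $B$, for a fixed $B\ge2$. The goal is to estimate
$$\nu=Qf,\qquad\text{where } f(x)=\mathbb E\{Y\mid X=x\}.$$

Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\mathcal H$, and feature map $\Phi(x)=k(x,\cdot)$. Its integral operator $T$ on $L^2(P)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, whose sum is at most one. The fit between the kernel and the regression function is measured by
$$A(\lambda)=\inf_{g\in\mathcal H}\ \|f-g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H}^2 .$$

For $r\in(0,1/2)$ and $\alpha\in(0,1]$, let $\mathcal P(r,\alpha)$ be the class of problems (domain, kernel and distributions) such that
$$A(\lambda)\le\lambda^{2r}\ \text{ for all }\lambda>0,\qquad \lambda_j\le j^{-1/\alpha}\ \text{ for all }j.\tag{1}$$
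The first condition is, up to constants, the approximation condition in [6], whose parameter $\theta$ corresponds to $r=\theta/(2\theta+4)$. Since $A(\lambda)=\lambda\langle f,(T+\lambda)^{-1}f\rangle$, it follows from the *range condition*
$$f=T^rh\quad\text{with}\quad\|h\|_{L^2(P)}\le1.$$
The second condition in (1) always holds for $\alpha=1$, which is the case studied in [6, 7].

> **Algorithm 1: Kernel mean matching**
>
> **Input:** Both samples, kernel $k$, and cap $\Lambda\ge B$
>
> 1. Using only the instances, find $\mathbf w\in[0,\Lambda]^n$ that minimizes $\big\|\frac1n\sum_i w_i\Phi(X_i)-\frac1n\sum_i\Phi(X_i')\big\|_{\mathcal H}$
> 2. Return $\widehat\nu_{\rm KMM}=\frac1n\sum_i w_iY_i$

This is the form of KMM analyzed in [6]. Let $\widehat\rho$ be the minimum value in Step 1. The error decomposes as
$$\widehat\nu_{\rm KMM}-\nu=\frac1n\sum_i w_i(Y_i-f(X_i))+\Big[\frac1n\sum_i w_if(X_i)-Q_nf\Big]+[Q_nf-\nu].$$
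The first and last terms are centered, with variances at most $\Lambda^2/n$ and $1/n$. For any $g\in\mathcal H$, the middle term is at most $\widehat\rho\|g\|_{\mathcal H}+\Lambda P_n|f-g|+Q_n|f-g|$ in absolute value. Hence
$$\mathbb E|\widehat\nu_{\rm KMM}-\nu|\le\frac{\Lambda+1}{\sqrt n}+\inf_{g\in\mathcal H}\Big\{(\Lambda+B)\|f-g\|_{L^2(P)}+\|g\|_{\mathcal H}\,\mathbb E\widehat\rho\Big\}.\tag{2}$$
The weights $w_i=\beta(X_i)$ are feasible, so $\mathbb E\widehat\rho^{\,2}\le(B+1)/n$. This gives the guarantee of [6], written here in expectation:
$$\mathbb E|\widehat\nu_{\rm KMM}-\nu|\le C\big(n^{-1/2}+\sqrt{A(1/n)}\big).\tag{3}$$
On $\mathcal P(r,\alpha)$, this bound is of order $n^{-r}$ for every $\alpha$.

## 3 The worst-case rate of kernel mean matching

The bound (3) gives KMM credit only for matching as well as the true importance weights. If the cap leaves some room, KMM matches much better. The improvement depends on the effective dimension
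$$\mathcal N_n=\sum_j\min\{1,n\lambda_j\}.$$

**Theorem 1.** Let $\Lambda\ge2B$ and $\rho_n=\sqrt{1+\mathcal N_n}\,\log^3(2n)/n$. For any kernel and distributions as in Section 2, we have $\mathbb E\widehat\rho\le C\rho_n$ and
$$\mathbb E|\widehat\nu_{\rm KMM}-\nu|\le C\Big(n^{-1/2}+\sqrt{A(\rho_n^2)}\Big).$$
On $\mathcal P(r,\alpha)$, this is at most $C\big(n^{-1/2}+n^{-r(2-\alpha)}\log^{6r}(2n)\big)$.

*Proof.* See Appendix B.

Nonnegative weights are known to improve on Monte Carlo rates in kernel quadrature [8, 9]. In Theorem 1 the weights are also capped, the nodes come from a different distribution, and the target is only sampled. The next result shows that the exponents in (3) and in Theorem 1 are both exact.

**Theorem 2.** The following hold for all sufficiently large $n$.

1. If $\Lambda=B$, some problem in $\mathcal P(r,\alpha)$ has $\mathbb E|\widehat\nu_{\rm KMM}-\nu|\ge c\,n^{-r}$.
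2. If $\alpha<1$ and $\Lambda\ge2$, some problem in $\mathcal P(r,\alpha)$ with $P=Q$ has $\mathbb E|\widehat\nu_{\rm KMM}-\nu|\ge c\,n^{-r(2-\alpha)}$.

In both problems the labels are noiseless, the kernel is strictly positive definite, and the range condition holds.

*Proof.* See Appendix C.

The two parts share one mechanism. A small amount of target mass cannot be matched where it lies, either because the cap is active or because no source sample fell there. KMM then imitates the missing mass by distorting the weights of the remaining samples. The distortion is large but occurs along directions with small eigenvalues, so the objective barely penalizes it.

## 4 Mean matching with a flattened spectrum

This failure can be avoided by giving more importance to the directions with small eigenvalues.

> **Algorithm 2: Flattened mean matching**
>
> **Input:** Both samples and kernel $k$
>
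> 1. List the $2n$ instances in uniformly random order and form their Gram matrix $\mathbf K$
> 2. From $\mathbf K$ alone, compute orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_{2n}$ in order of decreasing eigenvalue
> 3. For a probability vector $\mathbf u\in\mathbb R^n$, let $\boldsymbol\xi(\mathbf u)\in\mathbb R^{2n}$ equal $u_i$ at the position of $X_i$ and $-1/n$ at each target position
> 4. Find a probability vector $\widehat{\mathbf u}$ that minimizes
> $$\Psi(\mathbf u)=\max_{1\le D\le 2n}\Big(\frac1D\sum_{j\le D}\langle\mathbf v_j,\boldsymbol\xi(\mathbf u)\rangle^2\Big)^{1/2}$$
> 5. Return $\widehat\nu_{\rm F}=\sum_i\widehat u_iY_i$

Step 4 is a second-order cone program. The random order in Step 1 prevents ties between eigenvalues from being broken in favor of either sample.

Leading eigenvectors of the pooled Gram matrix are also balanced in [10], for one selected value of $D$, and modified kernel spectra are used to obtain optimal tests in [11]. As in [6], and in [12] for label weights, our analysis compares the minimizer with feasible oracle weights and then approximates the integrand at the sample points. Here the test functions themselves depend on the samples, which we handle by exchangeability.

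### 4.1 Performance guarantees

Let $\tau_D=\frac2D\sum_{j>D/2}\lambda_j$, and let $\mathcal D_n$ be the set of powers of two $1,2,4,\dots$ that are smaller than $2n$.

**Theorem 3.** For any kernel and distributions as in Section 2,
$$\mathbb E|\widehat\nu_{\rm F}-\nu|\le\frac{C}{\sqrt n}\Big(1+\sum_{D\in\mathcal D_n}\sqrt{D\,A(\tau_D)}\Big),\tag{4}$$
where $C$ is an absolute constant times $B^{3/2}$. On $\mathcal P(r,\alpha)$, this gives
$$\mathbb E|\widehat\nu_{\rm F}-\nu|\le C\begin{cases}n^{-r/\alpha}&\text{if } r<\alpha/2,\\ n^{-1/2}\log(2n)&\text{if } r=\alpha/2,\\ n^{-1/2}&\text{if } r>\alpha/2.\end{cases}$$

*Proof.* See Appendix D.

For example, if $r=1/6$ and $\alpha=1/4$, KMM has exponent $1/6$ or $7/24$ depending on the cap, whereas Algorithm 2 has exponent $1/2$. The theorem assumes no smoothness of the density ratio. It also avoids the sup-norm embedding conditions that are used to analyze misspecified kernel regression [13].

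### 4.2 Minimax optimality

**Theorem 4.** For each $\alpha\in(0,1]$ there is a kernel with the following property. For all sufficiently large $n$ and any estimator $\widehat\nu$, some problem in $\mathcal P(r,\alpha)$ with this kernel satisfies the range condition and
$$\mathbb P\Big\{|\widehat\nu-\nu|\ge c\max\{(n\log n)^{-r/\alpha},\,n^{-1/2}\}\Big\}\ge\frac13 .$$
This holds even if the estimator knows $Q$.

*Proof.* See Appendix E.

Thus Algorithm 2 is minimax optimal up to a logarithmic factor, simultaneously for all $r$ and $\alpha$. Additional target samples cannot improve the exponent.

For $\alpha=1$, the theorem shows that the exponent $r$ in [6] is the best possible under the assumptions made there. In particular, the rate $n^{-2r/(2r+1)}$ stated in [7] cannot hold with a constant that depends only on $r$, the confidence level, and the bounds on $\beta$, the kernel, the labels and $\|h\|_{L^2(P)}$.

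## 5 Gaussian kernels

Let $k(x,x')=\exp(-\omega\|x-x'\|^2)$ on $[0,1]^d$, with $\omega>0$ fixed. For $s>0$, let $\mathcal G(s)$ be the class of problems with this kernel in which $f$ lies in the unit ball of the Hölder space of order $s$. The distributions $P$ and $Q$ are arbitrary, subject to $\beta\le B$.

**Theorem 5.** The following hold for all sufficiently large $n$.

1. For every fixed $\Lambda\ge B$,
$$c\,(\log n)^{-s}\le\sup_{\mathcal G(s)}\mathbb E|\widehat\nu_{\rm KMM}-\nu|\le C\Big(\frac{\log\log n}{\log n}\Big)^{s}.$$
The lower bound holds with $P=Q$ and noiseless labels.
2. Algorithm 2 satisfies $\sup_{\mathcal G(s)}\mathbb E|\widehat\nu_{\rm F}-\nu|\le C\,n^{-\min\{s/d,\,1/2\}}$, with an extra factor $\log n$ if $s=d/2$.
3. Every estimator satisfies $\sup_{\mathcal G(s)}\mathbb E|\widehat\nu-\nu|\ge c\max\{(n\log n)^{-s/d},\,n^{-1/2}\}$.

*Proof.* See Appendix F.

The lower bound for KMM is caused by a single unmatched target instance. Since $P=Q$, the unweighted average of the labels has error $O(n^{-1/2})$ on the same problem.

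Root-$n$ estimation of such expectations by local polynomial matching is known under regularity conditions on the design [14]. Part 2 needs no such conditions and adapts to $s$ with any fixed bandwidth.

## 6 Conclusion

The slow guarantees known for misspecified KMM have three separate causes. Without assumptions on the eigenvalues, they reflect the difficulty of the problem. With faster eigenvalue decay and a generous cap, the earlier analysis is loose. A polynomial gap to the minimax rate can still remain, and it is due to the KMM objective itself. Flattening the spectrum of the Gram matrix closes this gap without any tuning.

**Limitations:** Most upper and lower bounds differ by logarithmic factors. We do not determine the rates when the target sample is much smaller than the source sample. The lower bounds use discrete distributions that depend on $n$, and KMM may do better on regular designs. The results for KMM concern Algorithm 1, without a ridge penalty or a normalization constraint. Finally, Algorithm 2 is analyzed in exact arithmetic, and for very smooth kernels its eigenvectors may require high numerical precision.

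# Appendices

## A Auxiliary lemmas

For a list of $2n$ points, let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the eigenvalues of its Gram matrix, and let $\widehat{\mathcal N}=\sum_j\sigma_j/(1+\sigma_j)$. The unit ball of $\mathcal H$ is denoted by $\mathcal H_1$. Its functions take values in $[-1,1]$.

**Lemma 1.** Let $Z_1,\dots,Z_{2n}$ be random points, each with a law at most $BP$. Then $\mathbb E\widehat{\mathcal N}\le2B\mathcal N_n$, and $\mathbb E\sigma_{D+1}\le2nB\tau_D$ for $1\le D<2n$.

*Proof.* The operator $S=\sum_i\Phi(Z_i)\otimes\Phi(Z_i)$ has the same nonzero eigenvalues as the Gram matrix. Let $(e_j)$ be an orthonormal basis of $\mathcal H$ that diagonalizes $\mathbb E_P\{\Phi\otimes\Phi\}$, whose nonzero eigenvalues are the $\lambda_j$. Then $\mathbb E\langle e_j,Se_j\rangle\le2nB\lambda_j$.

The first claim follows by taking expectations in
$$\widehat{\mathcal N}=\sum_j\langle e_j,S(I+S)^{-1}e_j\rangle\le\sum_j\min\{1,\langle e_j,Se_j\rangle\}.$$
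The second follows from Ky Fan's maximum principle, which gives
$$\frac D2\,\sigma_{D+1}\le\sum_{j>D/2}\sigma_j\le\sum_{j>D/2}\langle e_j,Se_j\rangle.\qquad\square$$

A set $\{z_i\}_{i\in I}$ is *$\gamma$-shattered* by a class if there are levels $t_i$ such that, for each sign vector $\boldsymbol\epsilon$, some $g_{\boldsymbol\epsilon}$ in the class has $\epsilon_i(g_{\boldsymbol\epsilon}(z_i)-t_i)\ge\gamma$ for all $i\in I$.

**Lemma 2.** Any subset of the $2n$ points that is $\gamma$-shattered by $\mathcal H_1$ has size at most $(\pi\widehat{\mathcal N})^{1/2}/\gamma$.

*Proof.* Let $I$ index the subset and let $\mathbf K_I$ be its Gram matrix. Given $\mathbf a\in\mathbb R^I$ with signs $\boldsymbol\epsilon$, the function $g=(g_{\boldsymbol\epsilon}-g_{-\boldsymbol\epsilon})/2\in\mathcal H_1$ satisfies
$$\gamma\|\mathbf a\|_1\le\sum_i a_ig(z_i)\le(\mathbf a^\top\mathbf K_I\mathbf a)^{1/2}.$$
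Take $\mathbf a$ to be centered Gaussian with covariance $(\mathbf I+\mathbf K_I)^{-1}$. Each coordinate has variance at least $1/(1+k(z_i,z_i))\ge1/2$, so $\mathbb E\|\mathbf a\|_1\ge|I|/\sqrt\pi$. By eigenvalue interlacing,
$$\mathbb E\,\mathbf a^\top\mathbf K_I\mathbf a=\operatorname{tr}\mathbf K_I(\mathbf I+\mathbf K_I)^{-1}\le\widehat{\mathcal N}.$$
Jensen's inequality completes the proof. $\square$

We use the following covering bound ([15]; see also Theorem 12.8 in [16]). Suppose that a class of $[-1,1]$-valued functions on $M$ points $\gamma/4$-shatters no set of size larger than $q$, where $\gamma\le1$. Then it has a $\gamma$-cover in the supremum norm whose log-cardinality is at most $C(1+q)\log^2(2M/\gamma)$.

The next lemma integrates the usual symmetrization argument for margin bounds [16] over all margins.

**Lemma 3.** Let $\mu\le BP$ be a probability distribution, and let $\mu_n,\mu_n'$ be the empirical distributions of two independent i.i.d. samples $(Z_i)$, $(Z_i')$ of size $n$ from $\mu$. Then
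$$\mathbb E\sup_{g\in\mathcal H_1}\{\mu_ng_+-\sqrt2\,\mu_n'g_+\}\le C\rho_n .$$

*Proof.* Condition on the unordered pairs $\{Z_i,Z_i'\}$, so that only independent fair swaps remain random. For $\gamma\in(0,1]$, define
$$\Delta_\gamma(g)=11\,\#\{i:g(Z_i)>\tfrac{13}{12}\gamma\}-13\,\#\{i:g(Z_i')>\tfrac{11}{12}\gamma\}.$$

Let $\mathcal C_\gamma$ be a smallest $\gamma/12$-cover of $\mathcal H_1$ on the $2n$ points, chosen independently of the swaps. For $v\in\mathcal C_\gamma$, let $a_i$ and $a_i'$ be the indicators of $v(Z_i)>\gamma$ and $v(Z_i')>\gamma$. If $v$ approximates $g$, then
$$\Delta_\gamma(g)\le W_v:=\sum_i\big[12(a_i-a_i')-(a_i+a_i')\big].$$
Averaging over the swaps gives
$$\mathbb Ee^{W_v/72}=\prod_i\cosh\big(|a_i-a_i'|/6\big)\,e^{-(a_i+a_i')/72}\le1,$$
so $\mathbb E\max_vW_v\le72\log|\mathcal C_\gamma|$. For $\gamma\ge1/n$, Lemma 2 and the covering bound show that this is at most $C(1+\widehat{\mathcal N}^{1/2}/\gamma)\log^2(2n)$. For $\gamma<1/n$, we use $\Delta_\gamma\le11n$. Therefore
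$$\mathbb E\sup_{g\in\mathcal H_1}\int_0^1\Delta_\gamma(g)\,d\gamma\le C(1+\widehat{\mathcal N}^{1/2})\log^3(2n).$$

Since $g\le1$, we also have
$$\int_0^1\Delta_\gamma(g)\,d\gamma\ge\frac{132\,n}{13}\Big(\mu_ng_+-\frac{169}{121}\mu_n'g_+\Big),$$
and $169/121<\sqrt2$. The result follows by removing the conditioning and applying Lemma 1. $\square$

From now on, $\boldsymbol\Pi_D$ is the orthogonal projection onto the span of $\mathbf v_1,\dots,\mathbf v_D$, with $\boldsymbol\Pi_D=\mathbf I$ for $D\ge2n$.

**Lemma 4.** The weights of Algorithm 2 satisfy $\mathbb E\Psi(\widehat{\mathbf u})^2\le C_1B^2/n^2$, for an absolute constant $C_1$.

*Proof.* For the analysis only, accept each $X_i$ independently with probability $\beta(X_i)/B$. The number $n_0$ of accepted points is binomial with mean $n/B$. Given which indices are accepted, the accepted points and the target points are i.i.d. from $Q$ and independent of the rejected points.

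Condition on the randomly ordered list of instances and on the positions of the rejected points. This fixes $n_0$ and all the $\boldsymbol\Pi_D$. The accepted positions form a uniformly random subset of size $n_0$ of the remaining $n_0+n$ positions. Let $\boldsymbol\eta\in\mathbb R^{2n}$ be the indicator vector of this subset minus its conditional mean. If $n_0\ge1$ and $\mathbf u^*$ is uniform on the accepted points, then
$$\boldsymbol\xi(\mathbf u^*)=\Big(\frac1{n_0}+\frac1n\Big)\boldsymbol\eta .$$

The indicators of a uniformly random subset of fixed size are negatively associated [17]. With Hoeffding's lemma, this gives $\mathbb Ee^{\langle\mathbf a,\boldsymbol\eta\rangle}\le e^{\|\mathbf a\|^2/8}$ when all entries of $\mathbf a$ have the same sign. Splitting a general $\mathbf a$ by sign and applying Cauchy–Schwarz gives $\mathbb Ee^{\langle\mathbf a,\boldsymbol\eta\rangle}\le e^{\|\mathbf a\|^2/4}$. For an independent standard Gaussian vector $\mathbf z$, it follows that
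$$\mathbb Ee^{\|\boldsymbol\Pi_D\boldsymbol\eta\|^2/2}=\mathbb Ee^{\langle\boldsymbol\Pi_D\mathbf z,\boldsymbol\eta\rangle}\le\mathbb Ee^{\|\boldsymbol\Pi_D\mathbf z\|^2/4}=2^{D/2}.$$
Thus $\mathbb P\{\|\boldsymbol\Pi_D\boldsymbol\eta\|^2>tD\}\le e^{-D(t-1)/2}$. Summing over $D$ and integrating over $t\ge3$ shows that $\mathbb E\max_D\|\boldsymbol\Pi_D\boldsymbol\eta\|^2/D$ is bounded by an absolute constant.

Since $\Psi(\widehat{\mathbf u})\le\Psi(\mathbf u^*)$, the event $n_0\ge n/(2B)$ contributes $O(B^2/n^2)$ to $\mathbb E\Psi(\widehat{\mathbf u})^2$. Its complement has probability at most $e^{-n/(8B)}\le8B/n$. On the complement, comparison with uniform weights gives $\Psi(\widehat{\mathbf u})^2\le2/n$. $\square$

The last lemma uses the moment-matching method developed for support size estimation [18] and applied to treatment effects in [19]. We give an explicit construction.

**Lemma 5.** Let $n$ be sufficiently large, $L=\lceil3\log n\rceil$, $D=30nL$, and $a\in(0,1]$. Let $Q$ be uniform on $D$ points and known to the estimator. For any estimator, there are $P$ and $f$ on these points, with $Q\le2P$, $|f|\le a$ and $Y=f(X)$, such that $\mathbb P\{|\widehat\nu-\nu|\ge ca\}\ge1/3$.

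*Proof.* **Matching moments.** Consider the nodes $\{2,3\}\cup\{1^2,2^2,\dots,L^2\}$. Their Lagrange coefficients for evaluation at zero are $m_x=\prod_{y\ne x}y/(y-x)$. They satisfy
$$\sum_xm_x=1,\qquad\sum_xm_xx^j=0\quad\text{for }1\le j\le L.$$
At the square nodes,
$$|m_{j^2}|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
The coefficients $m_2$ and $m_3$ are bounded uniformly in $L$, because $\prod_jj^2/|j^2-x|$ converges for $x=2,3$. Hence $\sum_xx|m_x|\le C_0$, for an absolute constant $C_0$.

Define a random pair $(U,V)$ that equals $(x/2,\operatorname{sign}m_x)$ with probability $|m_x|/(2C_0)$ for each node $x$, and equals $(1/2,0)$ otherwise. Then
$$\tfrac12\le U\le\tfrac{L^2}2,\qquad\mathbb EU\le\tfrac34,\qquad\mathbb EV=\tfrac1{2C_0},\qquad\mathbb E\{VU^j\}=0\ \text{ for }1\le j\le L.$$

**Two priors.** Draw i.i.d. copies $(U_i,V_i)$ for $i\le D$, and let $P(i)=U_i/\sum_lU_l$. Under the prior $+$, set $f(i)=aV_i$. Under the prior $-$, set $f(i)=-aV_i$. By Chebyshev's inequality, with probability $1-o(1)$ we have both $\sum_iU_i\le D$ and $\pm\nu\ge a/(4C_0)$. The first inequality implies $Q\le2P$.

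**Indistinguishability.** Suppose that each point $i$ is observed, with its label, an independent Poisson number of times with mean $tU_i$, where $t=4n/D$. Under either prior, the observations at different points are independent. At one point, the total variation distance between the two priors is
$$\sum_{l\ge1}\Big|\mathbb E\Big\{Ve^{-tU}\frac{(tU)^l}{l!}\Big\}\Big|\le\sum_{j>L}\frac{(tL^2)^j}{j!}\le\sum_{j>L}(etL)^j\le e^{-L}.$$
The first inequality follows by expanding the exponential and using the vanishing moments. The last uses $etL=4e/30\le1/e$. The total variation distance for the whole experiment is thus at most $De^{-L}=o(1)$.

Given the $U_i$, the total count is Poisson with mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. In that case, the first $n$ observations in a random order form an i.i.d. sample from $P$.

Suppose that an estimator had $\mathbb P\{|\widehat\nu-\nu|\ge a/(4C_0)\}<1/3$ on every admissible problem. Its sign would then identify the prior with each error probability at most $1/3+o(1)$. This contradicts the total variation bound. $\square$

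## B Proof of Theorem 1

Apply the minimax theorem in the span of the $2n$ feature vectors. This gives
$$\widehat\rho=\max_{g\in\mathcal H_1}\ \min_{\mathbf w\in[0,\Lambda]^n}\Big\{Q_ng-\frac1n\sum_iw_ig(X_i)\Big\}=\max_{g\in\mathcal H_1}\{Q_ng-\Lambda P_ng_+\}.$$
Since $g\le g_+$, $Qg_+\le BPg_+$ and $\Lambda\ge2B$, we get
$$\widehat\rho\le\sup_{g\in\mathcal H_1}\{Q_ng_+-\sqrt2\,Qg_+\}+\sqrt2\,B\sup_{g\in\mathcal H_1}\{Pg_+-\sqrt2\,P_ng_+\}.$$
By Jensen's inequality, replacing $Q$ and $P$ with independent empirical distributions can only increase the expectations of these suprema. Lemma 3 with $\mu=Q$ and with $\mu=P$ then gives $\mathbb E\widehat\rho\le C\rho_n$. The error bound follows from (2).

On $\mathcal P(r,\alpha)$ we have $\mathcal N_n\le Cn^\alpha$. This follows from (1) if $\alpha<1$, and from $\sum_j\lambda_j\le1$ if $\alpha=1$. Therefore
$$\sqrt{A(\rho_n^2)}\le\rho_n^{2r}\le Cn^{-r(2-\alpha)}\log^{6r}(2n).\qquad\square$$

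## C Proof of Theorem 2

**Construction.** The domain has $M$ blocks, each with three points $(j,0)$, $(j,+)$, $(j,-)$. For orthonormal vectors $e_{j,0},e_{j,+},e_{j,-}$, the kernel is given by the features
$$\Phi(j,0)=\kappa\,e_{j,0},\qquad\Phi(j,\pm)=\varepsilon\,(e_{j,\pm}\pm e_{j,0}),\qquad\kappa^2=3^{-1/\alpha}/2.$$
These features are linearly independent, so the kernel is strictly positive definite. The parameters are as follows.

| | $M$ | $\varepsilon$ | $P(j,0)$ | $Q(j,0)$ |
|---|---|---|---|---|
| Part 1 | $1$ | $\kappa/\sqrt n$ | $1/(2B)$ | $1/2$ |
| Part 2 | $\lfloor n^\alpha\rfloor$ | $\kappa M/n$ | $1/n$ | $1/n$ |

The remaining mass of each distribution is spread evenly over the points $(j,\pm)$. For large $n$, we have $k(x,x)\le1$, $\beta\le B$, and $P(j,\pm)\ge Q(j,\pm)\ge1/(4M)$. Let $Y=f(X)$, where
$$f(j,0)=0,\qquad f(j,\pm)=\pm a,\qquad a=\big(\varepsilon^2/(2M)\big)^r.$$
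The amplitude $a$ has order $n^{-r}$ in Part 1 and $n^{-r(2-\alpha)}$ in Part 2.

**Membership in the class.** The operator $T$ is block diagonal with rank $3M$. For large $n$, the trace of each block is at most
$$\kappa^2P(j,0)+2\varepsilon^2/M\le(3M)^{-1/\alpha}.$$
This gives the eigenvalue condition.

The function $f$ is represented by the vector $(a/\varepsilon)\sum_j(e_{j,+}-e_{j,-})$, so $\|f\|_{\mathcal H}^2=2Ma^2/\varepsilon^2$. Hölder's inequality in the eigenbasis of $T$ gives
$$\|T^{-r}f\|_{L^2(P)}\le\|f\|_{L^2(P)}^{1-2r}\,\|f\|_{\mathcal H}^{2r}\le a\,(2M/\varepsilon^2)^r=1.$$
Hence the range condition holds.

**The KMM solution.** For a point $z$, let $x_z=\frac1n\sum_{i:X_i=z}w_i-Q_n(z)$. These variables range independently over the intervals
$$J_z=[-Q_n(z),\ \Lambda P_n(z)-Q_n(z)].$$

Let $G$ be the event that both empirical masses of every point $(j,\pm)$ are within a factor $1\pm1/6$ of their means. Chernoff's bound gives $\mathbb P(G)\to1$, because $n/M$ grows polynomially. On $G$, since $\Lambda\ge2$, the intervals of these points contain $[-b,b]$ for $b=1/(8M)$.

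The squared KMM objective separates over the blocks. Omitting the block index, each block contributes
$$\varepsilon^2(x_+^2+x_-^2+R^2),\qquad\text{where }R=\kappa x_0/\varepsilon+\delta\ \text{ and }\ \delta=x_+-x_-.$$
By the optimality conditions, $x_+$ is the projection of $-R$ onto $J_+$, and $x_-$ is the projection of $R$ onto $J_-$.

Work on $G$. If $R>0$, these conditions give $\delta\le0$, and optimality in $x_0$ forces $x_0=-Q_n(j,0)\le0$. This contradicts $R>0$. Therefore $R\le0$, and
$$\delta\ge\min\{-R,b\}\ge0.$$

Call block $j$ *deficient* if $Q_n(j,0)-\Lambda P_n(j,0)\ge b\varepsilon/\kappa$. In such a block $\kappa x_0/\varepsilon\le-b$, so $-R\ge b-\delta$. Combining this with the last display gives $\delta\ge b/2$.

**Probability of deficiency.** In Part 1, the central limit theorem shows that $\sqrt n\,(Q_n(1,0)-BP_n(1,0))$ converges to a centered Gaussian with variance $B/2\ge1$. The block is deficient when this variable is at least $1/8$.

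In Part 2, a block is deficient whenever $(j,0)$ appears in the target sample but not in the source sample. This event has limiting probability $e^{-1}(1-e^{-1})$.

In both parts, each block is therefore deficient with probability at least $1/5$ for large $n$. Finally, $\widehat\nu_{\rm KMM}-Q_nf=a\sum_j\delta_j$ and $\mathbb E|Q_nf-\nu|\le a/\sqrt n$. Hence
$$\mathbb E|\widehat\nu_{\rm KMM}-\nu|\ge aM\frac b2\Big(\frac15-o(1)\Big)-\frac a{\sqrt n}=\Big(\frac1{80}-o(1)\Big)a.\qquad\square$$

## D Proof of Theorem 3

Let $\boldsymbol\xi=\boldsymbol\xi(\widehat{\mathbf u})$ and $\widehat\Psi=\Psi(\widehat{\mathbf u})$. Let $\mathbf f$ be the vector of values of $f$ at the listed instances. Then
$$\widehat\nu_{\rm F}-\nu=\sum_i\widehat u_i(Y_i-f(X_i))+\langle\boldsymbol\xi,\mathbf f\rangle+(Q_nf-\nu).$$

The last term has expected absolute value at most $n^{-1/2}$. The weights do not use the labels, so the first term has conditional mean zero and conditional variance at most $\|\widehat{\mathbf u}\|^2\le\|\boldsymbol\xi\|^2\le2n\widehat\Psi^2$. By Lemma 4, it contributes $O(B/\sqrt n)$.

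For the middle term, use the decomposition $\mathbf I=\boldsymbol\Pi_1+\sum_{D\in\mathcal D_n}(\boldsymbol\Pi_{2D}-\boldsymbol\Pi_D)$. Since $\|\boldsymbol\Pi_D\boldsymbol\xi\|\le\sqrt D\,\widehat\Psi$ for all $D$, and $\|\mathbf f\|\le\sqrt{2n}$, we obtain
$$|\langle\boldsymbol\xi,\mathbf f\rangle|\le\widehat\Psi\Big(\sqrt{2n}+\sum_{D\in\mathcal D_n}\sqrt{2D}\,\|(\mathbf I-\boldsymbol\Pi_D)\mathbf f\|\Big).\tag{5}$$

Fix $g\in\mathcal H$, with vector of values $\mathbf g$. The evaluation map $g\mapsto\mathbf g$ has singular values $\sqrt{\sigma_j}$ and left singular vectors $\mathbf v_j$. Hence
$$\|(\mathbf I-\boldsymbol\Pi_D)\mathbf f\|\le\|\mathbf f-\mathbf g\|+\sqrt{\sigma_{D+1}}\,\|g\|_{\mathcal H}.$$
We have $\mathbb E\|\mathbf f-\mathbf g\|^2\le2nB\|f-g\|_{L^2(P)}^2$. Applying Lemma 1 and taking the infimum over $g$ yields
$$\mathbb E\|(\mathbf I-\boldsymbol\Pi_D)\mathbf f\|^2\le4nB\,A(\tau_D).$$
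Cauchy–Schwarz for each term of (5), together with Lemma 4, now gives (4).

On $\mathcal P(r,\alpha)$ we have $\tau_D\le CD^{-1/\alpha}$, where we use $\sum_j\lambda_j\le1$ if $\alpha=1$. The sum in (4) is then at most $C\sum_{D\in\mathcal D_n}D^{1/2-r/\alpha}$. Evaluating this geometric sum gives the three cases. $\square$

## E Proof of Theorem 4

Use the positive integers as the domain, with $k(i,i)=i^{1-1/\alpha}$ and $k(i,j)=0$ for $i\ne j$. Apply Lemma 5 to the points $D+1,\dots,2D$, with $a=(2D)^{-r/\alpha}$.

The eigenvalues of $T$ are $k(i,i)P(i)$. The $j$-th largest mass of $P$ is at most $1/j$, so for $j\le D$,
$$\lambda_j\le D^{1-1/\alpha}/j\le j^{-1/\alpha}.$$
Since $P(i)\ge1/(2D)$, all $D$ eigenvalues are at least $(2D)^{-1/\alpha}$. Thus $|f|\le a$ implies $\|T^{-r}f\|_{L^2(P)}\le1$. Every problem in Lemma 5 therefore belongs to $\mathcal P(r,\alpha)$, which gives the term $(n\log n)^{-r/\alpha}$.

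For the term $n^{-1/2}$, let $P=Q$ be the point mass at $1$, and let $Y\in\{-1,1\}$ have mean $\pm c/\sqrt n$. Both problems satisfy the eigenvalue and range conditions. For small $c$, Pinsker's inequality bounds the total variation distance between the two samples by $1/3$. In one of the two problems, any estimator then has error at least $c/\sqrt n$ with probability at least $1/3$. $\square$

## F Proof of Theorem 5

**Upper bounds.** The kernel has the expansion $k(x,x')=\sum_{\mathbf m}\varphi_{\mathbf m}(x)\varphi_{\mathbf m}(x')$ over multi-indices $\mathbf m$, where
$$\varphi_{\mathbf m}(x)=\sqrt{(2\omega)^{|\mathbf m|}/\mathbf m!}\ \,x^{\mathbf m}e^{-\omega\|x\|^2}.$$
There are at most $(l+1)^d$ multi-indices with $|\mathbf m|\le l$. With $t=2\omega\|x\|^2\le2\omega d$, the others satisfy
$$\sum_{|\mathbf m|>l}\varphi_{\mathbf m}(x)^2=e^{-t}\sum_{j>l}\frac{t^j}{j!}\le\frac{t^{l+1}}{(l+1)!}.$$
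This gives an eigenvalue bound that holds for every $P$, as in [20]:
$$\sum_{j>(l+1)^d}\lambda_j\le C^l/l!\qquad\text{for }l\ge1.\tag{6}$$

The function $f(x)e^{\omega\|x\|^2}$ has Hölder norm at most $C$. By Jackson's theorem, for each $q\ge1$ some polynomial $p$ of total degree at most $q$ approximates it uniformly on the cube with error at most $Cq^{-s}$. This polynomial is bounded by $C$ on the cube. Its expansion in shifted Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^q$.

Writing $g=p\,e^{-\omega\|\cdot\|^2}$ in terms of the $\varphi_{\mathbf m}$ then gives $\|g\|_{\mathcal H}^2\le C^qq!$. Therefore
$$A(\lambda)\le Cq^{-2s}+\lambda\,C^qq!.\tag{7}$$

For KMM, take $q=\lfloor\log n/(4\log\log n)\rfloor$. Then $C^qq!\le\sqrt n$ for large $n$, and (3) gives the upper bound in Part 1.

For Algorithm 2 and large $D$, let $l$ be the largest integer with $(l+1)^d\le D/2$, and let $q=\lfloor l/2\rfloor$. By (6) and (7),
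$$A(\tau_D)\le Cq^{-2s}+C^l\,q!/l!\le CD^{-2s/d}.$$
The final bound also holds for small $D$, because $A\le1$. Substituting it into (4) proves Part 2.

**Minimax lower bound.** Suppose that points of the cube are separated by at least $h\le1$. Any values at these points that are bounded by $a=ch^s$ extend to a function in the unit Hölder ball that is also bounded by $a$. It suffices to add smooth bumps with disjoint supports.

We can place the $D$ points of Lemma 5 on a grid with $h\ge cD^{-1/d}$. That lemma, together with the two-point argument of Appendix E for constant $f$, proves Part 3.

**Lower bound for KMM.** All points will lie on the first coordinate axis, which we identify with $[0,1]$. Let $L=\lceil\log_2n\rceil$, $h=1/(3L)$, and $z_i=ih$ for $0\le i<L$.

Write the projection of $\Phi(t)$ onto the span of the $\Phi(z_i)$ as $\sum_i\ell_i(t)\Phi(z_i)$. Each $\ell_i$ is the function in the span of the $k(z_j,\cdot)$ that equals one at $z_i$ and zero at the other nodes. As observed in [21], this span consists of $e^{-\omega t^2}$ times polynomials of degree less than $L$ in $y(t)=e^{2\omega ht}$. Hence
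$$\ell_i(t)=e^{\omega(z_i^2-t^2)}\prod_{j\ne i}\frac{y(t)-y(z_j)}{y(z_i)-y(z_j)}.$$

The function $y$ is increasing and convex, and the nodes lie in $[0,1/3]$. At $t=1$, each factor in the product therefore has absolute value at least $2$. So $\sum_i|\ell_i(1)|\ge Le^{-\omega}2^{L-1}\ge n$ for large $n$. The same sum equals $1$ at $t=z_{L-1}$. By continuity, there is $t_*\in(z_{L-1},1)$ with
$$\sum_i|\ell_i(t_*)|=n/16.$$

Let $P=Q$ put mass $1/n$ at $t_*$, and put mass
$$p_i=\Big(1-\frac1n\Big)\Big(\frac{8|\ell_i(t_*)|}n+\frac1{2L}\Big)$$
at each $z_i$. Let $Y=f(X)$, where $f$ is a Hölder extension, bounded by $a=ch^s$, of the values $f(z_i)=a\operatorname{sign}\ell_i(t_*)$.

Consider the event on which the following hold:

- the point $t_*$ appears exactly once in the target sample and never in the source sample;
- both empirical masses of each $z_i$ are within a factor $1\pm1/6$ of $p_i$.

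Its probability tends to $e^{-2}$, because $p_i\ge1/(4L)$. On this event, in the variables of Appendix C, KMM minimizes
$$\Big\|\sum_ix_{z_i}\Phi(z_i)-\frac1n\Phi(t_*)\Big\|_{\mathcal H}$$
over intervals that contain $[-p_i/2,p_i/2]$. The unique unconstrained minimizer is $x_{z_i}=\ell_i(t_*)/n$. It is feasible, so it is the KMM solution. Thus
$$\widehat\nu_{\rm KMM}-Q_nf=\frac1n\sum_i\ell_i(t_*)f(z_i)-\frac{f(t_*)}n\ge\frac a{16}-\frac an .$$
Since $\mathbb E|Q_nf-\nu|\le a/\sqrt n$, we conclude that $\mathbb E|\widehat\nu_{\rm KMM}-\nu|\ge ca\ge c(\log n)^{-s}$. $\square$
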